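# Learning the Sizes of Unrecoverable Communities in the Stochastic Block Model With Application to Testing Balancedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic block model (SBM) with constant edge probabilities, clusters with $\tilde\Omega(\sqrt n)$ vertices can be recovered efficiently, however many small clusters surround them. We ask what an efficient algorithm can learn about the *sizes* of the clusters it cannot recover. We show that it learns their power sums, the $j$-th to within about $n^{j/2}$, and nothing else.

For two lists of cluster sizes, let $\mathrm{dist}(\mathbf s,\mathbf t)=\sup_j|\sum_i s_i^j-\sum_i t_i^j|^{1/j}$. Lists at distance at least $\sqrt n\log^2 n$ can be told apart in polynomial time. Under the planted clique conjecture, lists with $\Omega(n)$ clusters and distance at most $\sqrt n/\log^8 n$ cannot. The lower bound holds for every such pair, even if the two lists differ in polynomially many clusters.

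As an application, the threshold for deciding whether communities of size $\Theta(n^\beta)$ are balanced is $\beta=1/3$, well below the recovery threshold $1/2$. It is the second of infinitely many thresholds $1/4,1/3,3/8,\dots$. The histogram of community sizes can be learned to earthmover error $\Theta(1/2-\beta)$ and no better.

## 1 Introduction

Communities in a network rarely have equal sizes, and the list of their sizes is often of interest in itself. We study this list in the basic stochastic block model. Throughout, $0<q<p\le 1$ are known constants.

**Definition 1.1 (The $\mathrm{SBM}(\mathbf s)$ model).** A *profile* is a multiset $\mathbf s=\{s_1,\dots,s_k\}$ of positive integers with sum $n$. To sample $G\sim\mathrm{SBM}(\mathbf s)$, partition $[n]$ uniformly at random into clusters of these sizes. Then join each pair independently, with probability $p$ inside a cluster and $q$ across clusters.

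Ailon, Chen and Xu [ACX15] showed that large clusters can be recovered in the presence of small ones, provided the sizes have a gap. Mukherjee, Peng and Zhang [MPZ22] removed the gap and the dependence on $k$. Their algorithm handles clusters of size $\tilde\Omega(\sqrt n)$ even among $\Omega(n)$ small clusters; see also [ZC24]. They also observed that the planted clique conjecture makes $\sqrt n$ the right scale for recovery.

These results say nothing about the clusters that are left over. The algorithm of [MPZ22] begins by estimating the largest cluster size, and stops if the estimate is too small. Yet small clusters do leave visible traces. For instance, the number of edges reveals $\sum_i s_i^2$ up to $O(n)$. This suggests two questions.

1. *Which pairs of profiles can be distinguished in polynomial time?*
2. *Can one tell that the communities are unbalanced when they are too small to be found?*

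### 1.1 Our contributions

We answer the first question, up to logarithmic factors, for all profiles with $\Omega(n)$ clusters. The answer to the second follows from it.

#### 1.1.1 Distinguishing profiles in the SBM

**Definition 1.2 (Power-sum distance).** Let $\mu_j(\mathbf s)=\sum_i s_i^j$ and
$$\mathrm{dist}(\mathbf s,\mathbf t)=\sup_{j\ge1}|\mu_j(\mathbf s)-\mu_j(\mathbf t)|^{1/j}.$$

This distance obeys the triangle inequality, because $x^{1/j}$ is subadditive.

**Theorem 1.3 (Power sums can be estimated).** There is a polynomial-time algorithm that, for every profile $\mathbf s$, given $G\sim\mathrm{SBM}(\mathbf s)$, outputs a description of numbers $\hat\mu_j$ such that with probability $1-o(1)$,
$$|\hat\mu_j-\mu_j(\mathbf s)|\le\big(\tfrac13\sqrt n\log^2n\big)^j\qquad\text{for all }j\ge1 .$$
Moreover, any two given profiles with $\mathrm{dist}(\mathbf s,\mathbf t)\ge\sqrt n\log^2 n$ can be distinguished in polynomial time with error probability $o(1)$.

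Our main result is the converse. An *efficient test* is a polynomial-size family of randomized circuits with one output bit. Its *advantage* between two distributions is the absolute difference of its acceptance probabilities.

Put $\kappa=\min\{1/2,q/p\}$. Let $\mathcal P_{N,a}$ be $G(N,\kappa)$ with a clique planted on a uniformly random set of $a$ vertices.

**Conjecture 1.4 (Planted clique).** If $a=o(\sqrt N)$, then every efficient test has advantage at most $1/2$ between $\mathcal P_{N,a}$ and $\mathcal P_{N,0}$ for all large $N$.

This is the detection form of the conjecture, stated for circuits. When $p\le2q$, it concerns the usual density $1/2$.

**Theorem 1.5 (Nothing else can be learned).** Assume Conjecture 1.4. Let $\mathbf s,\mathbf t$ be profiles with $\Omega(n)$ clusters each and $\mathrm{dist}(\mathbf s,\mathbf t)\le\sqrt n/\log^8n$. Then every efficient test has advantage $o(1)$ between $\mathrm{SBM}(\mathbf s)$ and $\mathrm{SBM}(\mathbf t)$.

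We make four remarks.

1. One cluster of size $a\ge2$ among singletons is at distance exactly $a$ from the all-singleton profile. So the two theorems extend the planted clique threshold from this one pair to arbitrary pairs. No gap in the sizes is assumed.
2. The theorems cover the faulty oracle of [MS17], where $p,q=(1\pm\delta)/2$, even if all pairs are queried. There, unbounded computation recovers every cluster of size at least $C\log n$ [MS17]. The obstruction is therefore computational.
3. Some assumption on the profiles is needed. If one cluster contains all but $n^{1/3}$ vertices, we can remove it and then see whether the rest is one cluster or all singletons. These two profiles are at distance only $n^{1/3}$.
4. Theorem 4.1 gives a version that needs only $n^{\Omega(1)}$ singletons.

#### 1.1.2 Testing balancedness and learning the histogram

Fix $\beta\in(0,1/2)$ and let $s=\lceil n^\beta\rceil$. Let $\mathcal C_\beta$ be the class of profiles in which

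- every cluster is either a singleton or a *community* with size in $[s,3s]$, and
- the communities cover between $n/10$ and $9n/10$ vertices.

The *histogram* of such a profile is the law of $|C|/s\in[1,3]$, where the community $C$ is drawn with probability proportional to $|C|^2$. Drawing $C$ uniformly would change earthmover distances only by constant factors.

**Corollary 1.6.** The following hold for polynomial-time algorithms on $\mathcal C_\beta$. The positive statements hold with probability $1-o(1)$. The negative ones assume Conjecture 1.4 and rule out success probability $2/3$.

1. *(Moments.)* For fixed $i\ge1$, the $i$-th moment of the histogram can be estimated to within $o(1)$ if $\beta>\frac{i}{2i+2}$, and cannot if $\beta<\frac i{2i+2}$.
2. *(Balancedness.)* Profiles whose communities all have the same size can be distinguished from profiles whose histogram has variance at least $1/2$ if $\beta>1/3$, and cannot if $\beta<1/3$.
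3. *(Histogram.)* For absolute constants $c,C>0$, the histogram can be learned to earthmover error $C(1/2-\beta)$, and cannot be learned to error $c(1/2-\beta)$.

For this corollary, the conjecture is needed only for cliques of size $N^{1/2-\Omega(1)}$.

### 1.2 Our techniques

The algorithm removes the large clusters and counts signed cycles in what remains. Most of the work is in the lower bound.

**Why the usual hybrid argument fails.** It is natural to turn $\mathbf s$ into $\mathbf t$ one cluster at a time. However, inserting one cluster of size $z$ can be detected with advantage about $z^2/n$, and there may be $n/z$ steps. The resulting bound is about $z$, which is useless. We must show that the effects of different steps cancel, for a test about which we know only that it is efficient.

**Efficient tests are polynomials in each cluster size.** Freeze all clusters but one. We prove that the acceptance probability, as a function of the remaining size, is within $O(n^{-4})$ of a polynomial of degree $O(\log n)$. If it were not, some high-order finite difference would be noticeably large. We turn such a difference into a planted clique detector.

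**A hybrid argument with a correction term.** Write $x_z$ for the operation of inserting a cluster of size $z$. These operations commute. The polynomial approximation lets us replace $x_z$ by $\exp(\sum_jz^j\ell_j)$, where the $\ell_j$ are signed combinations of insertions that do not depend on $z$. Formally, $\prod_i x_{s_i}$ becomes $\exp(\sum_j\mu_j(\mathbf s)\ell_j)$, which depends only on the power sums.

Making all these replacements at once would blow up the errors. Instead we move through genuine profiles and carry one signed correction, which cancels the current discrepancy in the power sums. The Steinitz lemma orders the moves so that this correction stays bounded.

### 1.3 Other related work

Rush, Skerman, Wein and Yang [RSWY23] asked whether community structure can be inferred when recovery is hard. They proved low-degree lower bounds for counting communities in a model whose densities are tuned to equalize degrees. Sharp thresholds for that problem appear in [SGSW26]. Bangachev and Bresler [BB25] study which signed subgraph counts distinguish a block model from $G(n,1/2)$.

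Kothari, Vempala, Wein and Xu [KVWX23] gave low-degree bounds for testing the number of parts of a balanced partition. They also showed that recovering many cliques among singletons is as hard as planted clique, and noted that the plain hybrid argument handles detection of a constant number of cliques. The exponents $1/4$ and $1/3$ appear in their work as the points where signed triangles and 4-cycles detect two particular plantings.

The closest work to our reduction is on hardness amplification for one clique. Lemma 4.2 is a variant of the embedding reduction of Hirahara and Shimizu [HS23, HS24]. Nagda and Raghavendra [NR25] found the optimal advantage against $G(n,1/2)$ for a clique of binomially distributed size, and built harder planted distributions. Lemma 4.3 uses their idea of removing the low-degree part of a test and contracting the rest by resampling vertices. We additionally need exact cluster sizes and must combine polynomially many clusters. To our knowledge, no characterization for general pairs of profiles was known, even for low-degree tests.

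The ingredients of the upper bound are standard: signed cycles [Ban18] and random colorings [AYZ95]. Kong and Valiant [KV17] used cycle counts and moment matching in a similar way to estimate covariance spectra in earthmover distance.

**Layout of the paper.** Section 2 collects tools. Section 3 proves Theorem 1.3, Section 4 proves Theorem 1.5, and Section 5 proves Corollary 1.6. Section 6 lists open problems.

## 2 Preliminary Notations and Tools

We write $\log$ for $\log_2$, set $r=\lceil\log n\rceil$, and assume $n$ is large. The falling factorial is $(x)_j$. For a function $\phi$ on the integers, $\nabla_a\phi(x)=\phi(x+a)-\phi(x)$. Circuits may toss coins of any hard-wired bias, since rounding the biases to polynomially many bits has an exponentially small effect.

**Theorem 2.1 (Steinitz lemma [GS80]).** Fix any norm on $\mathbb R^r$. Finitely many vectors of norm at most $1$ with sum zero can be ordered so that all partial sums have norm at most $r$.

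We also use two classical facts about polynomials.

- *Markov's inequality.* If $\deg P\le r$, then $\max_{[0,L]}|P'|\le(2r^2/L)\max_{[0,L]}|P|$.
- *Jackson's theorem.* A $1$-Lipschitz function on $[1,3]$ is uniformly within $O(1/(I+1))$ of a polynomial of degree at most $I$.

**Lemma 2.2 (Shearer's inequality).** Let $\nu$ be a product distribution on a finite product space, and let $\nu'\ll\nu$. Let $J$ be a random set containing each coordinate with probability at most $\theta$. Then the marginals on $J$ satisfy
$$\mathbb E_J\,\mathrm{KL}(\nu'_J\|\nu_J)\le\theta\,\mathrm{KL}(\nu'\|\nu).$$

*Proof.* Expand both divergences by the chain rule in a fixed order. By convexity, the term of a coordinate in $\mathrm{KL}(\nu'_J\|\nu_J)$ is at most its term in $\mathrm{KL}(\nu'\|\nu)$. Average over $J$. ∎

## 3 The algorithm in the SBM

Let $\sigma=1/(p-q)$ and $s^*=C\sqrt{n\log n}$, where $C=C(p,q)$ is large. For $u\ne v$, put $Y_{uv}=(G_{uv}-q)/(p-q)$. Then $|Y_{uv}|\le\sigma$. Given the partition, $Y_{uv}$ has mean $1$ inside a cluster and mean $0$ otherwise. We write $\left\{{j\atop i}\right\}$ for the Stirling numbers of the second kind.

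**Algorithm 1: PowerSums$(G)$**

1. Link $u$ and $v$ if $\sum_{w\ne u,v}Y_{uw}Y_{wv}\ge s^*/2$. Let $\mathcal L$ be the set of resulting components with at least $s^*$ vertices, and let $V'$ be the set of remaining vertices.
2. Set $Z_1=|V'|$ and $Z_2=\sum_{u\ne v\in V'}Y_{uv}$, summing over ordered pairs.
3. For each $3\le j\le r$, color $V'$ independently and uniformly with $j$ colors, obtaining classes $U_1,\dots,U_j$. Set
$$Z_j=j^j\operatorname{tr}\big(Y[U_1,U_2]\,Y[U_2,U_3]\cdots Y[U_j,U_1]\big).$$
4. Output $\hat\mu_j=\sum_{Q\in\mathcal L}|Q|^j+\sum_{i=1}^j\left\{{j\atop i}\right\}Z_i$ for $j\le r$, and $\hat\mu_j=\sum_{Q\in\mathcal L}|Q|^j$ for $j>r$.

### 3.1 The analysis of Algorithm 1

Fix the partition. The sum in Step 1 has mean $s_i-2$ if $u,v$ share a cluster of size $s_i$, and mean $0$ otherwise. By Hoeffding's inequality, with probability $1-o(1)$ all these sums are within $s^*/4$ of their means. On this event, $\mathcal L$ is exactly the set of clusters of size at least $s^*$.

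We may therefore analyze Steps 2–4 with $V'$ replaced by the union of the smaller clusters. This set does not depend on the edges.

**Lemma 3.1.** Let $R^2=(s^*)^2+\sigma^2n$. For $1\le j\le r$,
$$\mathbb EZ_j=\sum_{i:\,s_i<s^*}(s_i)_j\qquad\text{and}\qquad\operatorname{Var}Z_j\le(j+1)(jR)^{2j}.$$

*Proof.* The cases $j\le2$ are immediate. Let $j\ge3$ and fix the coloring. The matrices $Y_l=Y[U_l,U_{l+1}]$, with indices modulo $j$, are independent. Their means $X_l$ consist of disjoint all-one blocks, so they have spectral norm at most $s^*$. For any fixed matrix $B$ of suitable shape,
$$\mathbb E\|BY_l\|_F^2\le\|BX_l\|_F^2+\sigma^2n\|B\|_F^2\le R^2\|B\|_F^2 .$$
Put $B_l=X_{l+1}\cdots X_jY_1\cdots Y_{l-1}$. Starting from an identity matrix and multiplying one factor at a time gives $\mathbb E\|B_l\|_F^2\le nR^{2j-2}$. Now
$$\operatorname{tr}(Y_1\cdots Y_j)-\operatorname{tr}(X_1\cdots X_j)=\sum_{l=1}^j\operatorname{tr}\big((Y_l-X_l)B_l\big).$$
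The summands are martingale differences, each with second moment at most $\sigma^2nR^{2j-2}\le R^{2j}$. So the conditional variance of the trace is at most $jR^{2j}$.

The conditional mean $\operatorname{tr}(X_1\cdots X_j)$ counts the tuples in $U_1\times\dots\times U_j$ that lie in one cluster. Its expectation over the coloring is $j^{-j}\sum_{s_i<s^*}(s_i)_j$. Recoloring one vertex changes it by at most $(s^*)^{j-1}$. By the Efron–Stein inequality, its variance is at most $n(s^*)^{2j-2}\le R^{2j}$. Add the two variances and multiply by $j^{2j}$. ∎

**Proof of Theorem 1.3.** By Chebyshev's inequality, $|Z_j-\mathbb EZ_j|\le(4rR)^j$ for all $j\le r$, except with probability $\sum_{j\le r}(j+1)(j/4r)^{2j}=O(r^{-2})$.

Recall that $x^j=\sum_i\left\{{j\atop i}\right\}(x)_i$ and $\left\{{j\atop i}\right\}\le\binom ji j^{j-i}$. Hence for $j\le r$ the error of $\hat\mu_j$ is at most $(4rR+r)^j$, where $4rR+r=O(\sqrt n\log^{3/2}n)$. For $j>r$ the error is at most $n(s^*)^j\le(2s^*)^j$. This proves the first claim.

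Now suppose $\mathrm{dist}(\mathbf s,\mathbf t)\ge D:=\sqrt n\log^2n$. If the profiles differ among the sizes that are at least $s^*$, then $\mathcal L$ distinguishes them. Otherwise $|\mu_j(\mathbf s)-\mu_j(\mathbf t)|\le(2s^*)^j$ for $j>r$. So some $j\le r$ has $|\mu_j(\mathbf s)-\mu_j(\mathbf t)|\ge D^j$, and we output the profile whose $\mu_j$ is closer to $\hat\mu_j$. ∎

## 4 Lower bounds

We first treat profiles with many singletons.

**Theorem 4.1.** Assume Conjecture 1.4, and fix $\gamma>0$. Let $m\ge n^\gamma$ and $1\le d\le\sqrt m/\log^7n$. Suppose that $\mathbf s$ and $\mathbf t$ each have at least $m$ singletons and that $\mathrm{dist}(\mathbf s,\mathbf t)\le d$. Then every efficient test has advantage $O(1/\log^2n)$ between $\mathrm{SBM}(\mathbf s)$ and $\mathrm{SBM}(\mathbf t)$.

In Sections 4.1 and 4.2 we assume these hypotheses and use the parameters
$$L=\lceil128r^3d\rceil,\qquad H=rL,\qquad S=4rH,$$
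$$m'=\lfloor m/2\rfloor,\qquad N=\lfloor2^{-26}m'\rfloor,\qquad N_0=\lfloor N/r^2\rfloor .$$
Note that $S=O(r^5d)=o(\sqrt{N_0})$. The conjecture is used only in Lemma 4.2, for cliques of size at most $S$ in graphs on $N_0$ vertices.

Fix an efficient test $\mathcal D$ on $n$-vertex graphs. For a multiset $M$ of positive integers, let $|M|$ denote the *sum* of its elements. If $|M|\le n$, let $F(M)$ be the acceptance probability of $\mathcal D$ on the profile formed by $M$ and $n-|M|$ further singletons. Define
$$\phi_M(a)=F(M\uplus\{a\})\quad\text{for }a\ge1,\qquad\phi_M(0)=F(M).$$

### 4.1 Efficient tests are polynomials in each cluster size

We first show that an efficiently recognizable event that is very rare without a clique stays rare with one.

**Lemma 4.2.** Let $w$ be a test of size $\mathrm{poly}(n)$ on $N$-vertex graphs, and let $\alpha_a$ be its acceptance probability under $\mathcal P_{N,a}$. For all large $n$ and all $a\le S$,
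$$\alpha_a\le n\alpha_0+n^{-12}.$$

*Proof.* Suppose that for infinitely many $n$, some $a\le S$ has $\alpha:=\alpha_a>n\alpha_0+n^{-12}$. We may assume that $w$ first permutes the vertices at random. Write $w(G')$ for its acceptance probability on $G'$.

Given a graph $G$ on $N_0$ vertices, extend it to a graph $G'$ on $N$ vertices, making each new pair an edge independently with probability $\kappa$. Let $\pi(G)=\mathbb E[w(G')\mid G]$.

If $G\sim\mathcal P_{N_0,0}$, then $\mathbb E\pi(G)=\alpha_0<\alpha/n$. So $\pi(G)\le\alpha/4$ with probability at least $1-4/n$.

For the planted case, fix an $a$-set $Q\subseteq[N]$. Let $\nu$ be the law of $G(N,\kappa)$ with a clique on $Q$. It is a product distribution on the pairs not inside $Q$. By symmetry, $\nu'=(w/\alpha)\nu$ is a probability distribution, and
$$\mathrm{KL}(\nu'\|\nu)\le\ln(1/\alpha)\le12\ln n .$$

Let $U\supseteq Q$ be a uniformly random set of $N_0$ vertices. A pair not inside $Q$ lies inside $U$ with probability at most $N_0/N\le r^{-2}$. The marginals of $\nu'$ and $\nu$ on the pairs inside $U$ have density ratio $\pi(G'[U])/\alpha$. Under $\nu$, the graph $G'[U]$ has law $\mathcal P_{N_0,a}$ up to isomorphism. Lemma 2.2 and Pinsker's inequality therefore give
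$$\mathbb E_{G\sim\mathcal P_{N_0,a}}\big|\pi(G)/\alpha-1\big|\le\sqrt{24\ln n/r^2}=o(1).$$
So $\pi(G)\ge3\alpha/4$ with probability $1-o(1)$.

Estimate $\pi(G)$ from $n^{13}$ independent trials and compare the estimate with $\alpha/2$. Since $n^{13}\alpha\ge n$, this test has advantage $1-o(1)$. Its size is polynomial in $N_0$, because $m\ge n^\gamma$. Along a subsequence with distinct values of $N_0$, this contradicts Conjecture 1.4. ∎

**Lemma 4.3 (High-order differences are small).** For all large $n$, all $M$ with $|M|\le n-m/2$, and all integers $0\le a_1,\dots,a_r\le H$ and $0\le b\le2rH$,
$$|\nabla_{a_1}\cdots\nabla_{a_r}\phi_M(b)|\le n^{-4}.$$

*Proof.* For each $n$, fix an $M$ that maximizes the largest of these differences, and write $\phi=\phi_M$. This $M$ is hard-wired into the circuits below.

*Step 1: a function with a small Fourier tail.* Given a graph on $[m']$, do the following.

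- Keep each edge with probability $p$, and turn each non-edge into an edge with probability $(q-\kappa p)/(1-\kappa)\in[0,1]$. This sends density $\kappa$ to $q$ and density $1$ to $p$.
- Add $n-m'$ vertices, divided into clusters with sizes $M$ and singletons. Sample the new pairs as in the SBM.
- Permute the vertices at random and run $\mathcal D$.

Let $g$ be the acceptance probability, as a function of the graph on $[m']$. It is invariant under vertex permutations, and its mean under $\mathcal P_{m',a}$ is $\phi(a)$.

Define $h$ on graphs on $[N]$ by averaging $g$ over independent $\mathrm{Ber}(\kappa)$ values of the pairs not inside $[N]$. If a clique is planted in $G(N,\kappa)$ on any fixed set $Q$, then $h$ has mean $\phi(|Q|)$.

Use the orthonormal basis $\chi_\Gamma=\prod_{e\in\Gamma}(G_e-\kappa)/\sqrt{\kappa(1-\kappa)}$, indexed by edge sets $\Gamma$. Let $v(\Gamma)$ be the number of vertices that $\Gamma$ touches. We have $\hat h(\Gamma)=\hat g(\Gamma)$ for $\Gamma$ inside $[N]$, and $\hat g$ is constant on isomorphism classes. Of a class with $v$ vertices, a fraction $(N)_v/(m')_v\le2^{-26v}$ lies inside $[N]$. By Parseval's identity,
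$$\sum_{v(\Gamma)\ge r}\hat h(\Gamma)^2\le2^{-26r}\le n^{-26}.\tag{1}$$

*Step 2: removing the low-degree part.* Arrange the $N$ vertices and $r$ bars in a uniformly random order. The bars cut $[N]$ into blocks $B_0,\dots,B_r$, some possibly empty. Let $\mathsf R_B$ be the operator that averages over fresh $\mathrm{Ber}(\kappa)$ values of all pairs touching $B$. Set
$$u=\prod_{i=1}^r(1-\mathsf R_{B_i})\,h=\sum_{I\subseteq[r]}(-1)^{|I|}\,\mathsf R_{\bigcup_{i\in I}B_i}h .$$
This keeps exactly the Fourier terms of $h$ that touch each of $B_1,\dots,B_r$. All of them have $v(\Gamma)\ge r$. By (1), $\mathbb E|u|\le n^{-13}$ under $\mathcal P_{N,0}$.

Given the graph and the blocks, we can efficiently sample a $\{0,\pm1\}$-valued variable with mean $2^{-r}u$. To do so, choose $I$ uniformly, resample accordingly, run the procedure defining $h$, and multiply its output by $(-1)^{|I|}$.

Let $w$ be the test that draws the blocks, averages $n^{26}$ such samples, and accepts with probability equal to the absolute value of the average. Under any input distribution, its acceptance probability lies between $2^{-r}\mathbb E|u|$ and $2^{-r}\mathbb E|u|+n^{-13}$. Thus $\alpha_0\le2n^{-13}$, and Lemma 4.2 gives
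$$\mathbb E_{\mathcal P_{N,a}}|u|\le3\cdot2^rn^{-12}\qquad\text{for all }a\le S,\tag{2}$$
where the expectation includes the blocks.

*Step 3: differences with random steps.* Let $Q$ be the clique under $\mathcal P_{N,a}$, and put $y_i=|Q\cap B_i|$. Resampling a block removes its vertices from the clique. Hence
$$\mathbb E[u\mid Q,B_0,\dots,B_r]=\sum_{I\subseteq[r]}(-1)^{|I|}\phi\Big(a-\sum_{i\in I}y_i\Big)=\nabla_{y_1}\cdots\nabla_{y_r}\phi(y_0).$$
The relative order of $Q$ and the bars is uniform. So $(y_0,\dots,y_r)$ is uniform over the $\binom{a+r}r$ nonnegative integer vectors with sum $a$. Also $\binom{S+r}r\le(e(4H+1))^r\le(14H)^r$ and $S+1\le n$. Summing (2) over $a\le S$ gives
$$\Sigma:=\sum_{y_0+\dots+y_r\le S}|\nabla_{y_1}\cdots\nabla_{y_r}\phi(y_0)|\le3n^{-11}(28H)^r .$$

*Step 4: differences with prescribed steps.* Let $\tau$ be the unit shift. For any $\xi_i$,
$$\nabla_{a_i}=\nabla_{a_i+\xi_i}-\tau^{a_i}\nabla_{\xi_i}.$$
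For $\xi\in[H]^r$, multiplying these identities writes $\nabla_{a_1}\cdots\nabla_{a_r}\phi(b)$ as a signed sum of $2^r$ terms of the form $\nabla_{y_1}\cdots\nabla_{y_r}\phi(y_0)$. In each term, $\sum_iy_i=b+\sum_i(a_i+\xi_i)\le S$.

As $\xi$ varies, each of the $2^r$ terms runs through distinct summands of $\Sigma$. Averaging over $\xi$,
$$|\nabla_{a_1}\cdots\nabla_{a_r}\phi(b)|\le2^rH^{-r}\Sigma\le3n^{-11}56^r\le192\,n^{-5}\le n^{-4}.\qquad∎$$

The next lemma is a discrete Whitney-type inequality, proved by the classical method of Steklov averages.

**Lemma 4.4.** If $|M|\le n-m/2$, there is a polynomial $P$ of degree less than $r$ with $|\phi_M(a)-P(a)|\le3n^{-4}$ for all $a\in\{0,\dots,L\}$.

*Proof.* Let $\mathsf A=(1+\tau+\dots+\tau^{L-1})/L$, so that $\nabla_1\mathsf A=\nabla_L/L$. On $\{0,\dots,L\}$ define
$$\psi=\phi_M-(1-\mathsf A^r)^r\phi_M=\sum_{i=1}^r(-1)^{i+1}\binom ri\mathsf A^{ri}\phi_M .$$
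The operator $\mathsf A^r-1$ is an average of operators $\nabla_a$ with $0\le a\le H$. So $|\psi-\phi_M|\le n^{-4}$ by Lemma 4.3.

Next,
$$\nabla_1^r\psi=L^{-r}\sum_{i=1}^r(-1)^{i+1}\binom ri\mathsf A^{r(i-1)}\nabla_L^r\phi_M .$$
On $\{0,\dots,L-r\}$, this evaluates $\nabla_L^r\phi_M$ only at points up to $L+r^2L\le2rH$. By Lemma 4.3 again, $|\nabla_1^r\psi|\le(2/L)^rn^{-4}$ there.

Let $P(a)=\sum_{j<r}\binom aj\nabla_1^j\psi(0)$. Newton's formula with remainder gives
$$|\psi(a)-P(a)|=\Big|\sum_{i=0}^{a-r}\binom{a-1-i}{r-1}\nabla_1^r\psi(i)\Big|\le\binom ar\Big(\frac2L\Big)^rn^{-4}\le\frac{2^r}{r!}\,n^{-4}\le2n^{-4}.\qquad∎$$

### 4.2 The corrected hybrid argument

Let $\mathcal B$ be the space of real formal sums $f=\sum_Mf_Mx_M$, over finite multisets $M$ of positive integers, such that
$$\|f\|:=\sum_M|f_M|\,2^{|M|/L}<\infty .$$
With the product $x_Mx_{M'}=x_{M\uplus M'}$, it is a commutative Banach algebra. Write $x_a=x_{\{a\}}$ and $x_0=x_\emptyset=1$.

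Set $F(M)=0$ when $|M|>n$, and extend $F$ linearly by $F(f)=\sum_Mf_MF(M)$. Since $0\le F(M)\le1$,
$$|F(x_Mf)|\le\|f\|\qquad\text{for all }M\text{ and }f.\tag{3}$$

**Lemma 4.5 (The logarithm of a cluster).** There are $\ell_1,\ell_2,\ldots\in\mathcal B$ with $\|\ell_j\|\le(8rd)^{-j}$ such that the elements $\tilde x_z=\exp(\sum_jz^j\ell_j)$ satisfy
$$\big|F\big(x_M\,f\,(x_z-\tilde x_z)\big)\big|\le9n^{-4}\|f\|$$
for all integers $1\le z\le d$, all $M$ with $|M|\le n-3m/4$, and all $f\in\mathcal B$.

*Proof.* Let $P$ have degree less than $r$, with $|P|\le1$ on $\{0,\dots,L\}$. We argue as in [EZ64]. Let $K=\max_{[0,L]}|P|$. Every point of $[0,L]$ is within $1/2$ of an integer, so Markov's inequality gives $K\le1+r^2K/L$. Hence $K\le2$. Applying Markov's inequality $j$ times, the coefficient of degree $j\ge1$ in $P$ has absolute value at most $(4r^2/L)^j$.

By the Hahn–Banach theorem, there are therefore reals $\omega_{j,0},\dots,\omega_{j,L}$ with $\sum_a|\omega_{j,a}|\le(4r^2/L)^j$ such that $\sum_a\omega_{j,a}P(a)$ is the degree-$j$ coefficient of every $P$ of degree less than $r$. Put $e_j=\sum_a\omega_{j,a}x_a$. Then
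$$\|e_j\|\le2(4r^2/L)^j\le\rho^j,\qquad\text{where }\rho=\frac1{16rd}.$$

Define the $\ell_j$ by the power series identity
$$\sum_{j\ge1}z^j\ell_j=\ln\Big(1+\sum_{j=1}^{r-1}z^je_j\Big).$$
This series is majorized coefficientwise by
$$-\ln\Big(1-\frac{\rho z}{1-\rho z}\Big)=\ln(1-\rho z)-\ln(1-2\rho z).$$
So $\|\ell_j\|\le(2\rho)^j$, as required. For $1\le z\le d$ everything converges absolutely, and $\tilde x_z=1+\sum_{j=1}^{r-1}z^je_j$.

It follows that $x_z-\tilde x_z=\sum_{a=0}^L\zeta_ax_a$ with $\sum_a|\zeta_a|\le3$. By the choice of the $\omega_{j,a}$, we have $\sum_a\zeta_aP(a)=0$ whenever $\deg P<r$.

It suffices to prove the bound for a monomial $f=x_{M'}$. There are two cases.

- If $|M'|\le m/4$, the quantity to bound is $|\sum_a\zeta_a\phi_{M\uplus M'}(a)|$. By Lemma 4.4 it is at most $9n^{-4}$.
- If $|M'|>m/4$, the quantity is at most $3$. On the other hand, $L\le\sqrt m$ gives $\|x_{M'}\|\ge2^{\sqrt m/4}\ge n^4$. ∎

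**Proof of Theorem 4.1.** Remove $m$ singletons from $\mathbf s$ and from $\mathbf t$, obtaining multisets $M_{\mathbf s}$ and $M_{\mathbf t}$ of sum $n-m$. We must bound $|F(M_{\mathbf s})-F(M_{\mathbf t})|$.

*The moves.* Leave the common elements in place. Transform $M_{\mathbf s}$ into $M_{\mathbf t}$ by $T\le2n$ moves, where move $i$ inserts ($\epsilon_i=1$) or deletes ($\epsilon_i=-1$) an element $z_i$. The moves can be made in any order.

Every $z_i$ is at most $d$. Indeed, if $z$ is the largest size whose multiplicities differ, then $|\mu_j(\mathbf s)-\mu_j(\mathbf t)|^{1/j}\to z$ as $j\to\infty$.

*The order.* The vectors $(\epsilon_i(z_i/d)^j)_{j=1}^r$ have sup norm at most $1$. So does their sum, because $\mathrm{dist}(\mathbf s,\mathbf t)\le d$. Append the negative of the sum, apply Theorem 2.1, and remove the appended vector. In the resulting order, all partial sums have norm at most $r+1$.

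Let $\Delta_j(t)=\sum_{i\le t}\epsilon_iz_i^j$. We have shown $|\Delta_j(t)|\le(r+1)d^j$ for $j\le r$. For $j>r$ we have $|\Delta_j(t)|\le nd^j\le(2d)^j$. In both cases,
$$|\Delta_j(t)|\le r(2d)^j.\tag{4}$$
Let $M_t$ be the multiset after $t$ moves. By (4), $|M_t|=n-m+\Delta_1(t)\le n-3m/4$.

*The correction.* Define
$$c_t=\exp\Big(-\sum_{j\ge1}\Delta_j(t)\ell_j\Big).$$
By (4), the exponent has norm at most $r\sum_{j\ge1}(4r)^{-j}\le1/3$. Thus $\|c_t\|\le2$ for all $t$, and $c_0=1$.

If move $t$ inserts $z$, then $x_{M_t}=x_{M_{t-1}}x_z$ and $c_{t-1}=c_t\tilde x_z$. Therefore
$$x_{M_t}c_t-x_{M_{t-1}}c_{t-1}=x_{M_{t-1}}c_t\,(x_z-\tilde x_z).$$
If move $t$ deletes $z$, the same difference equals $-x_{M_t}c_{t-1}(x_z-\tilde x_z)$. By Lemma 4.5, each move changes $F(x_{M_t}c_t)$ by at most $18n^{-4}$. Summing over the moves,
$$|F(x_{M_{\mathbf t}}c_T)-F(M_{\mathbf s})|\le36n^{-3}.$$

At the end, $\Delta_1(T)=0$ and $|\Delta_j(T)|\le d^j$ for all $j$. So the exponent of $c_T$ has norm at most $\sum_{j\ge2}(8r)^{-j}$, and $\|c_T-1\|=O(r^{-2})$. By (3),
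$$|F(x_{M_{\mathbf t}}c_T)-F(M_{\mathbf t})|=O(r^{-2}).$$
The last two displays prove the theorem. ∎

### 4.3 From many clusters to many singletons

**Lemma 4.6.** If $\mathbf s$ has $\Omega(n)$ clusters, there is a profile $\mathbf s'$ with $\Omega(n)$ singletons such that $\mathrm{dist}(\mathbf s,\mathbf s')=O(n^{1/3})$ and the total variation distance between $\mathrm{SBM}(\mathbf s)$ and $\mathrm{SBM}(\mathbf s')$ is $o(1)$.

*Proof.* Some size $t=O(1)$ occurs $\Omega(n)$ times. If $t=1$, take $\mathbf s'=\mathbf s$. Otherwise, for a suitable integer $b=\Theta(n)$, replace $2(2t-1)b$ clusters of size $t$ by $(t-1)b$ clusters of size $2t$ and $2t^2b$ singletons. This preserves $\mu_1$ and $\mu_2$, and changes each other $\mu_j$ by at most $n(2t)^j$. The distance bound follows.

Reveal all other clusters. It remains to compare two models on $n'=2t(2t-1)b$ vertices. In both, the graph of intra-cluster pairs has $(t-1)n'/2$ edges and components of size at most $2t$.

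Let $\Pi,\Pi'$ be independent such graphs, each drawn from either model. Put $\chi=(p-q)^2/(q(1-q))$. The corresponding likelihood ratios with respect to $G(n',q)$ have inner product
$$\mathbb E(1+\chi)^{|\Pi\cap\Pi'|}=\sum_{\Gamma\subseteq\Pi}\chi^{|\Gamma|}\Pr[\Gamma\subseteq\Pi'],$$
where $|\cdot|$ counts edges and, by symmetry, $\Pi$ may be fixed.

If the edge set $\Gamma$ has $v$ vertices and $c$ components, then $v\le2(v-c)$, and
$$\Pr[\Gamma\subseteq\Pi']\le\frac{(n')^c(2t)^{v-c}}{(n')_v}\le\Big(\frac{2te^2}{n'}\Big)^{v-c}.$$
The graph $\Pi$ has $O(n')$ connected subgraphs, each of bounded size. So the sets $\Gamma$ with $c$ components contribute at most $C^c/c!$ for a constant $C$. For fixed $c$, those that are not matchings have $v-c>c$ and contribute $O(1/n')$.

There are $(1+o(1))((t-1)n'/2)^c/c!$ matchings with $c$ edges in $\Pi$. Each lies in $\Pi'$ with probability $(1+o(1))((t-1)/n')^c$. By dominated convergence, the inner product is
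$$\exp\big(\chi(t-1)^2/2\big)+o(1),$$
whichever models were chosen. So the two likelihood ratios are at $L^2$ distance $o(1)$, which bounds the total variation distance. ∎

**Proof of Theorem 1.5.** Apply Lemma 4.6 to both profiles. The new profiles have at least $m=\Omega(n)$ singletons each. Their distance is at most $\sqrt n/\log^8n+O(n^{1/3})\le\sqrt m/\log^7n$. Now apply Theorem 4.1. ∎

## 5 Testing balancedness and learning the histogram

For profiles in $\mathcal C_\beta$ and fixed $j\ge2$, we have $\mu_j=\Theta(ns^{j-1})$. The thresholds come from the identity
$$\big(n^{1+\beta(j-1)}\big)^{1/j}=n^{\frac12+\frac{j-1}{j}\left(\beta-\frac{j-2}{2j-2}\right)}.\tag{5}$$

**Lemma 5.1.** Fix $i\ge1$ with $\beta<i/(2i+2)$. Let $\lambda,\lambda'$ be fixed finitely supported distributions on $[1,3]$ whose moments of order less than $i$ agree. Then there are $\mathbf s,\mathbf t\in\mathcal C_\beta$ whose histograms converge to $\lambda$ and $\lambda'$, with $\mathrm{dist}(\mathbf s,\mathbf t)\le n^{1/2-\Omega(1)}$.

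*Proof.* Let $K=0.6\,n/s$. For each atom $x$ of $\lambda$, give $\mathbf s$ exactly $\lfloor K\lambda(x)/x^2\rfloor$ communities of size $\lfloor xs\rfloor$. Fill up with singletons. Define $\mathbf t$ from $\lambda'$ in the same way.

The communities cover between $(0.2-o(1))n$ and $0.6n$ vertices, and the histograms have the required limits. For fixed $j\ge2$,
$$\mu_j(\mathbf s)=(1+o(1))\,Ks^j\,\mathbb E_\lambda x^{j-2},$$
and likewise for $\mathbf t$. So $\mu_j(\mathbf s)-\mu_j(\mathbf t)=o(Ks^j)$ for $2\le j\le i+1$.

We now correct these differences. Merging $z$ singletons into one community raises $\mu_j$ by $z^j-z$. Fix distinct $y_1,\dots,y_i\in[1,3]$ and let $z_l=\lfloor y_ls\rfloor$. The $i\times i$ matrix with entries $(z_l^j-z_l)/s^j$, for $2\le j\le i+1$, converges to the invertible matrix $(y_l^j)$. Hence there are reals $b_l=o(K)$ with
$$\sum_lb_l(z_l^j-z_l)=\mu_j(\mathbf s)-\mu_j(\mathbf t)\qquad(2\le j\le i+1).$$

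Create $\lfloor|b_l|\rfloor$ communities of size $z_l$ out of singletons, in $\mathbf t$ if $b_l>0$ and in $\mathbf s$ otherwise. This affects $o(n)$ vertices. Afterwards $|\mu_j(\mathbf s)-\mu_j(\mathbf t)|=O(s^j)$ for $j\le i+1$.

For $j\ge i+2$, the $j$-th root of the difference is at most $(n(3s)^{j-1})^{1/j}$, which decreases in $j$. At $j=i+2$ it is $n^{1/2-\Omega(1)}$ by (5). ∎

**Proof of Corollary 1.6.** *Algorithms.* The $i$-th moment of the histogram is $(1+o(1))\mu_{i+2}/(s^i\mu_2)$. If $\beta>i/(2i+2)$, then Theorem 1.3 and (5) give both power sums with relative error $o(1)$. This proves the positive part of item 1. Taking $i=1,2$ estimates the variance, which proves the positive part of item 2.

For item 3, put $\varepsilon=1/2-\beta$. Let $I\ge0$ be the largest integer with $I/(2I+2)<\beta$, so that $I+2\ge1/(2\varepsilon)$. Estimate the first $I$ moments. By linear programming, find a distribution on $\{1,1+1/s,\dots,3\}$ that minimizes the largest deviation from these estimates. Its first $I$ moments are within $o(1)$ of those of the histogram.

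By Jackson's theorem, each $1$-Lipschitz function vanishing at $1$ is within $O(1/(I+1))$ of a polynomial of degree at most $I$. The coefficients of that polynomial are bounded in terms of $I$. So the earthmover error is $O(1/(I+1))+o(1)=O(\varepsilon)$.

*Hardness.* Let $\lambda_i$ be the law of $2+\cos\theta$, where $\theta$ is a uniformly random even multiple of $\pi/i$ in $[0,2\pi)$. Define $\lambda_i'$ in the same way with odd multiples.

Both grids integrate trigonometric polynomials of degree less than $i$ exactly, so the moments of order less than $i$ agree. The $i$-th moments differ, because $\cos(i\theta)$ equals $1$ on one grid and $-1$ on the other. If $\beta<i/(2i+2)$, then Lemma 5.1 and Theorem 4.1, with $m=\lfloor n/10\rfloor$, give indistinguishable profiles with these limiting histograms. This proves item 1.

For item 2, take $i=2$. Here $\lambda_2$ is uniform on $\{1,3\}$ and has variance $1$, while $\lambda_2'$ is the point mass at $2$. In Lemma 5.1 choose $y_1=1$ and $y_2=3$. The profile $\mathbf s$ already has $\Theta(K)$ communities of each of these sizes. So instead of adding communities to $\mathbf t$, we can dissolve the same number in $\mathbf s$. Then $\mathbf t$ stays exactly balanced.

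For item 3, take $i=\lceil6/\varepsilon\rceil\ge12$, which satisfies $\beta<i/(2i+2)$. At least half of the even grid points have $|\sin\theta|\ge1/2$. For each of them, $2+\cos\theta$ is at distance at least $(\pi/i)\sin(\pi/12)$ from the support of $\lambda_i'$. So $\lambda_i$ and $\lambda'_i$ are at earthmover distance $\Omega(\varepsilon)$. An estimator whose error is below a third of this distance with probability $2/3$ would distinguish the two profiles with advantage at least $1/3$. ∎

## 6 Conclusion

Under the planted clique conjecture, and when there are $\Omega(n)$ clusters, a single distance determines which size profiles efficient algorithms can distinguish. Its critical value is $\sqrt n$, up to logarithmic factors. Three questions remain open.

1. Our reduction hides a clique among singletons. Does Theorem 1.5 still hold when all clusters have polynomial size but none is large enough to be recovered?
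2. Can the logarithmic factors be removed, so that distance $o(\sqrt n)$ is hard and distance $\omega(\sqrt n)$ is easy?
3. We treated constant $p$ and $q$. When $p-q\to0$, cycle counts suggest the critical distance $\sqrt n/(p-q)$, which our reduction does not reach.
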